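# How Far Non-geometric Wormholes Can Be Suppressed in SYK Models with Independent Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the SYK model the connected correlator of two partition functions is a power of $1/N$, far above the exponentially small size expected from a geometric wormhole. We ask how much of this effect survives the best choice of independent couplings. We fix an even interaction order $p\ge4$ and consider homogeneous ensembles that obey mild moment bounds and have the large $N$ SYK free energy. In this class every subexponential suppression is attainable, and no exponential one is. The relative variance of the partition function always reaches $e^{-o(N)}$ somewhere in each high temperature interval. For any $f(N)=o(N)$, however, random signs on a suitable fixed hypergraph bring it below $e^{-f(N)}$ at every fixed temperature. In the double scaled limit the obstruction disappears. There we construct an ensemble which, for times up to $N^{1/4}$, reproduces single trace SYK correlators to all orders in $1/N$ and has relative variance at most $2^{-N}$.

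## 1 Introduction

The Sachdev-Ye-Kitaev (SYK) model [1] describes $N$ Majorana fermions with random $p$-body interactions. It can be solved at large $N$, either with $p$ fixed or in the double scaled limit $p\propto\sqrt N$ [2], and at low energies it is related to JT gravity. On the gravity side, connected correlators of partition functions come from wormholes, whose weight is exponentially small in $N$ [3].

The microscopic model has much larger correlators. Berkooz, Brukner, Narovlansky and Raz [4] called them non-geometric wormholes and organized them by *fluctuation parameters*, the rotation invariant polynomials in the couplings. They proposed that a bulk dual needs additional light fields to reproduce them. They also speculated that such global fluctuations accompany any gravitational theory with weakly coupled matter.

As [4] points out, the large $N$ solution is insensitive to the distribution of the couplings, while the connected correlators are not. This leaves open how much of the gap between the two kinds of wormholes is forced on us. We answer this for independent couplings. Some restriction of this kind is needed, since an ensemble consisting of one Hamiltonian has no fluctuations.

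### 1.1 The ensembles, and earlier results

Let $N$ and $p\geq4$ be even, and let $\{\psi_i,\psi_j\}=2\delta_{ij}$. For an index set $I=\{i_1<\dots<i_p\}$ put $\Psi_I=i^{p/2}\psi_{i_1}\cdots\psi_{i_p}$. These operators are Hermitian, square to one, and satisfy $\Psi_I\Psi_{I'}=(-1)^{|I\cap I'|}\Psi_{I'}\Psi_I$. We write

$$H=\sum_{|I|=p}J_I\Psi_I,\qquad Z(\beta)=\operatorname{tr}e^{-\beta H},\qquad \operatorname{tr}1=1,\qquad \epsilon=\binom Np^{-1}.$$

Brackets $\langle\cdot\rangle$ denote the average over the real couplings $J_I$. We write $\langle\cdot\rangle_{\rm SYK}$ for the Gaussian model, with variance $N\epsilon$ at fixed $p$ and variance $\epsilon$ in the double scaled limit. Our main object is

$$W(\beta)=\frac{\operatorname{Var}Z(\beta)}{\langle Z(\operatorname{Re}\beta)\rangle^2},\qquad \operatorname{Var}X=\langle|X-\langle X\rangle|^2\rangle .$$

For complex $\beta$ this is the connected spectral form factor.

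Power law contributions to $W$ were computed in [4, 5]. Feng, Tian and Wei [6] proved a central limit theorem whose variance depends on the fourth moment of the couplings and vanishes for random signs. This removes only the first term of the expansion. In the sparse model [7] with Gaussian couplings, Cáceres, Misobuchi and Raz [8] found that the effect is enhanced. The sparse model with sign couplings was proposed by Tezuka et al. [9], who observed improved spectral rigidity numerically. Our examples are versions of their model, with the hypergraph held fixed during the average.

Anschuetz, Chen, Kiani and King [10] proved that the Gaussian model is self-averaging at all temperatures, with power law error bounds. Bettaque et al. [11] attribute the large size of non-geometric wormholes to the small number of couplings, and isolate a geometric contribution using heavy operators. We know of no earlier lower bound that is uniform over the distribution of the couplings, and of no earlier proof that the whole power series can be removed at fixed $p$ with independent couplings.

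## 2 Setting and Main Results

We begin with fixed $p$. Let the $J_I$ be independent with mean zero. They need not be identically distributed, and some may vanish. Define

$$\sigma_I^2=\langle J_I^2\rangle,\qquad w_i=\sum_{I\ni i}\sigma_I^2,\qquad \eta=\frac1N\sum_I\sigma_I^4 .$$

The ensemble is *admissible* if, for a constant $\kappa$,

$$\sum_I\sigma_I^2\ge \frac N2,\qquad w_i\le2p,\qquad \langle J_I^2e^{|J_I|}\rangle\le\kappa\sigma_I^2 .\tag{2.1}$$

One can think of $1/\eta$ as the number of couplings per fermion. The Gaussian model is admissible, with $w_i=p$ and $\eta=N\epsilon$.

A sequence of admissible ensembles with fixed $p,\kappa$ is *SYK-like* if it is homogeneous and has the SYK free energy, that is,

$$\frac1N\sum_i(w_i-p)^2\to0,\qquad \frac1N\log\frac{\langle Z(\beta)\rangle}{\langle Z(\beta)\rangle_{\rm SYK}}\to0\quad\text{for all real }\beta .$$

**Theorem 1.** *Fix an even $p\ge4$.*

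*(a) There is $\beta_0=\beta_0(p,\kappa)>0$ such that every SYK-like sequence satisfies*
$$\max_{\beta_1\le\beta\le\beta_2}W(\beta)\ge e^{-o(N)}\qquad\text{whenever }0<\beta_1<\beta_2<\beta_0 .$$

*(b) For every $f(N)=o(N)$ there is an SYK-like sequence such that $W(\beta)\le e^{-f(N)}$ for each fixed complex $\beta$ and all sufficiently large $N$.*

The conclusion of [4], that these correlators exceed the exponential scale of geometric wormholes, therefore holds at high temperature throughout the class. No stronger rate holds throughout the class. Both parts follow from quantitative statements.

**Theorem 2.** *For fixed $p,\kappa$ there are $\beta_0,\eta_0>0$ with the following property. Given $0<\beta_1<\beta_2<\beta_0$, there is $C$ such that every admissible ensemble with $\eta\le\eta_0$ satisfies*
$$\max_{\beta_1\le\beta\le\beta_2}W(\beta)\ge\exp\left(-CN\eta^{1/(p-1)}\log\frac1\eta\right).$$

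For the Gaussian model the right side is a power of $N$, as it should be.

For the examples we fix a collection $\mathcal E$ of index sets, called the hypergraph. We take $J_I=a\xi_I$ for $I\in\mathcal E$, with independent uniform signs $\xi_I$, and $J_I=0$ otherwise. *Only the signs are averaged in* $\langle\cdot\rangle$. We choose $\mathcal E$ by including each index set independently with probability $m\epsilon$.

At fixed $p$ we take $m=dN$ and $a^2=1/d$. We then delete every set containing a fermion that lies in more than $2pd$ of the included sets.

**Theorem 3.** *For fixed $p$ there are $c,d_0>0$ such that, if $d_0\le d\le N^{p/2-1}$, the following holds with probability at least $3/4$ over $\mathcal E$. The ensemble is admissible, with $\kappa=3$ and $1/(2d)\le\eta\le2/d$. For any complex $\beta_1,\dots,\beta_V$ with $\sum_v|\beta_v|\le d^{1/(8p)}$,*
$$\operatorname{Var}\prod_vZ(\beta_v)\le\delta\,\Big\langle\prod_vZ(\operatorname{Re}\beta_v)\Big\rangle^2,\qquad \delta=\exp\left(-cNd^{-2/(p-2)}\log d\right).$$

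By Cauchy–Schwarz and induction on $V$, these products factorize up to an error $((1+\delta)^{V-1}-1)\prod_v\langle Z(\operatorname{Re}\beta_v)\rangle$. For example, the quartic model with about $N^{3/2}$ terms has $W\le e^{-c\sqrt N\log N}$.

In the double scaled limit we also include matter. By a *correlator* we mean

$$F=\operatorname{tr}\left(e^{-z_1H}O_1\cdots e^{-z_rH}O_r\right),\qquad \operatorname{Re}z_j\ge0,\tag{2.2}$$

where the $O_j$ are products of fermions and each fermion is inserted an even number of times in total. Put $b=\sum|z_j|$ and $\beta=\sum\operatorname{Re}z_j$. Partition functions and out-of-time-order correlators are of this form.

**Theorem 4.** *Let $p^2/N\to\lambda\in(0,\infty)$, $m=e^{N^{1/3}}$ and $a^2=1/m$, with no deletion step. For large $N$, with probability at least $8/9$ over $\mathcal E$, all correlators with $b\le N^{1/4}$ satisfy*
$$\operatorname{Var}F\le2^{-N}\langle Z(\beta)\rangle^2 .$$
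*Each such correlator also satisfies*
$$\mathbb E_{\mathcal E}\left|\langle F/Z(\beta)\rangle-\langle F/Z(\beta)\rangle_{\rm SYK}\right|\le e^{-N^{1/3}/3}.$$

Here $2^{-N}$ is the inverse square of the Hilbert space dimension, which is the random matrix scale.

### 2.1 Plan of the paper

Section 3 proves Theorem 2. Its main step shows that fermion signs cannot cancel the relevant diagrams, whatever the variances $\sigma_I^2$ are. Section 4 expands the examples in even covers and proves Theorem 4. The bound obtained from that expansion is too weak at low temperature when $p$ is fixed, so section 5 supplements it with a two-replica estimate and proves Theorems 3 and 1. A cluster expansion is deferred to the appendix.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $p$ and $\kappa$, and in section 3.4 also on $\beta_1,\beta_2$.

## 3 A Lower Bound on the Double Trace

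### 3.1 Chords between the two traces

For a collection $S$ of index sets with nonzero variances, put $\sigma_S=\prod_{I\in S}\sigma_I$ and $\chi_S=\prod_{I\in S}J_I/\sigma_I$. The $\chi_S$ are orthonormal. With $\widehat Z_S=\langle Z\chi_S\rangle$, Bessel's inequality gives

$$\operatorname{Var}Z\ge\sum_{S\ne\emptyset}|\widehat Z_S|^2 .\tag{3.1}$$

In the language of [4], $S$ labels the chords joining the traces. A term in the power series of $Z$ contributes to $\widehat Z_S$ only if it contains every coupling in $S$. Hence

$$\widehat Z_S=(-\beta)^{|S|}\sigma_S\,\mathcal A(S)+O(\beta^{|S|+1}),\tag{3.2}$$

where $\mathcal A(S)$ is the average of $\operatorname{tr}\prod_{I\in S}\Psi_I$ over all orderings.

It is easy to find collections $S$ for which each of these traces is nonzero. The difficulty is that their average can vanish. We overcome it by considering many collections together.

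### 3.2 Fermion signs cost at most a constant per chord

A *matching* $M$ is a collection of disjoint index sets. Suppose that $M$ and $M'$ each consist of $k$ sets and have the same union $U$. Write $M(i)$ for the member of $M$ containing $i$. Give each member of $M$, and separately each member of $M'$, an independent uniform time in $[0,1]$. Define

$$\Sigma(M,M')=\mathbb E\prod_{i\in U}\operatorname{sgn}\big(\tau_{M(i)}-\tau'_{M'(i)}\big).$$

Then

$$\Sigma(M,M)=1,\qquad |\Sigma(M,M')|=|\mathcal A(M\triangle M')|.\tag{3.3}$$

Indeed, a set common to both matchings contributes $\operatorname{sgn}^p=1$. The product of the remaining operators, with those of $M$ placed first, is a scalar of modulus one. Sorting it by time produces exactly the remaining signs.

**Claim 3.1.** *For any probability distribution $\mu$ on the matchings with union $U$, where $|U|=pk$ and $k\ge1$,*
$$\sum_{M,M'}\mu(M)\mu(M')\Sigma(M,M')^2\ge C^{-k}.$$

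*Proof.* Consider the matrix $Q_{MM'}=\sqrt{\mu(M)\mu(M')}\,\Sigma(M,M')$. Its ordinary trace is one, and we want to bound its Frobenius norm $\|Q\|_F$ from below. We will approximate $Q$ in trace norm by a matrix of rank at most $C^k$.

Let $[\tau]_j$ be the first $j$ binary digits of $\tau$. Let $B_j$ be the $2^j\times2^j$ orthogonal matrix whose nonzero entries are $B_j(x1,x0)=1$ and $B_j(x0,x1)=-1$, where $x$ runs over strings of length $j-1$. Locating the first digit at which two times differ gives, almost everywhere,

$$\operatorname{sgn}(\tau-\tau')=\sum_{j\ge1}B_j([\tau]_j,[\tau']_j).$$

At most one term of this sum is nonzero.

For $\mathbf j=(j_i)_{i\in U}$, put $|\mathbf j|=\sum j_i$. Let $u_{M,\mathbf j}\in\mathbb R^{2^{|\mathbf j|}}$ be the probability vector of $([\tau_{M(i)}]_{j_i})_{i\in U}$. This tuple reveals $\sum_{I\in M}\max_{i\in I}j_i\ge|\mathbf j|/p$ independent uniform bits. Therefore $\|u_{M,\mathbf j}\|_2^2\le2^{-|\mathbf j|/p}$.

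Let $L_{\mathbf j}$ be the matrix with columns $\sqrt{\mu(M)}\,u_{M,\mathbf j}$. Expanding every sign gives

$$Q=\sum_{\mathbf j}Q_{\mathbf j},\qquad Q_{\mathbf j}=L_{\mathbf j}^{\mathsf T}\Big(\bigotimes_{i\in U}B_{j_i}\Big)L_{\mathbf j}.$$

The rank of $Q_{\mathbf j}$ is at most $2^{|\mathbf j|}$, and its trace norm is at most $\|L_{\mathbf j}\|_F^2\le2^{-|\mathbf j|/p}$. The terms with $|\mathbf j|>T$ thus have total trace norm at most

$$2^{-T/(2p)}\Big(\sum_{j\ge1}2^{-j/(2p)}\Big)^{pk}\le2^{-T/(2p)}(3p)^{pk}.$$

Choose an integer $T\le Ck$ that makes this at most $1/2$.

There are at most $2^T$ remaining terms, so their sum has rank at most $4^T$. Let $\Pi$ be the orthogonal projection onto its range. Then

$$1=\operatorname{Tr}\Pi Q+\operatorname{Tr}(1-\Pi)Q\le2^T\|Q\|_F+\tfrac12 .$$

Hence $\|Q\|_F^2\ge4^{-T-1}$. $\square$

### 3.3 Counting matchings

We now use a weighted pigeonhole argument. Set

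$$k=\lceil C_0N\eta^{1/(p-1)}\rceil,$$

with $C_0\geq1$ to be chosen. Cauchy–Schwarz and (2.1) give $\eta\ge N\epsilon/4\ge N^{1-p}$. Thus $N\eta\le k\le2C_0N\eta^{1/(p-1)}$. After choosing $C_0$, we take $\eta_0\le1/2$ small enough that $2p^2k\le N/8$.

Give each set $I$ the weight $\sigma_I^2$. The sets meeting a given set have total weight at most $2p^2$. When a matching of size $k$ is built one set at a time, a weight of at least $N/4$ is therefore available at each step. It follows that

$$\sum_{|M|=k}\sigma_M^2\ge\frac{(N/4)^k}{k!}\ge\Big(\frac N{4k}\Big)^k .$$

Apply Claim 3.1 for each union $U$, with $\mu(M)\propto\sigma_M^2$, and then apply Cauchy–Schwarz over $U$. Summing over pairs of size $k$ with the same union, we obtain

$$\mathcal X:=\sum_{M,M'}\sigma_M^2\sigma_{M'}^2\Sigma(M,M')^2\ge C^{-k}\binom N{pk}^{-1}\Big(\frac N{4k}\Big)^{2k}\ge\Big[c_1\Big(\frac kN\Big)^{p-2}\Big]^k,\tag{3.4}$$

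where $c_1$ depends only on $p$.

The pairs with $M=M'$ contribute at most $(N\eta)^k/k!\le(eN\eta/k)^k$. For large $C_0$ this is at most half the right side of (3.4).

For any other pair, put $T=M\cap M'$ and $S=M\triangle M'$. Then $|S|=2r$ with $1\le r\le k$, and the pair has weight $\sigma_T^4\sigma_S^2$. At most $4^k$ pairs give the same $(T,S)$. Define

$$D_r=\sum_{|S|=2r}\sigma_S^2|\mathcal A(S)|^2 .$$

By (3.3),

$$\frac{\mathcal X}2\le4^k\sum_{r=1}^k\frac{(N\eta)^{k-r}}{(k-r)!}D_r\le(4e)^k\max_{1\le r\le k}D_r .$$

Since $k/N\ge\eta$, there is an $r$ with

$$1\le r\le k,\qquad D_r\ge\eta^{Ck}.\tag{3.5}$$

### 3.4 From moments to finite temperature

To pass from a Taylor coefficient to a fixed temperature, we use the following fact, proved in the appendix.

**Claim 3.2.** *There is $0<\beta_0(p,\kappa)<1$ such that, for every admissible ensemble and all complex $|\beta|\le\beta_0$, the average $\langle Z\rangle$ is nonzero, $|\log\langle Z\rangle|\le N\log2$, and*
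$$|\widehat Z_S|\le(3^p\kappa)^{|S|}\sigma_S\,|\langle Z\rangle| .$$

With $r$ as in (3.5), define the holomorphic function

$$h(\beta)=D_r^{-1/2}\sum_{|S|=2r}\sigma_S\overline{\mathcal A(S)}\,\frac{\widehat Z_S(\beta)}{\langle Z(\beta)\rangle}.$$

For real $\beta$, (3.1) and Cauchy–Schwarz give $|h|^2\le W$. On the whole disc, Claim 3.2 and $\sum\sigma_I^2\le2N$ give

$$|h|^2\le\frac{(CN)^{2r}}{(2r)!}\le\Big(\frac{CN}k\Big)^{2k}\le\eta^{-Ck}.$$

By (3.2), the coefficient of $\beta^{2r}$ in $h$ is $D_r^{1/2}$. Cauchy's estimate therefore gives $\max_{|\beta|\le\beta_0/2}|h|\ge\eta^{Ck}$.

The two-constants theorem [12] provides $\omega>0$, depending only on $\beta_0,\beta_1,\beta_2$, such that every function holomorphic on the closed disc satisfies

$$\max_{|\beta|\le\beta_0/2}|h|\le\Big(\max_{[\beta_1,\beta_2]}|h|\Big)^{\omega}\Big(\max_{|\beta|\le\beta_0}|h|\Big)^{1-\omega}.$$

Combining these bounds gives $\max_{[\beta_1,\beta_2]}W\ge\eta^{Ck}$. This proves Theorem 2.

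## 4 Random Signs on a Fixed Hypergraph

### 4.1 Even covers

We treat two kinds of observable $X$ together, each with a majorant $X_0$.

- For $X=\prod_vZ(\beta_v)$, put $X_0=\prod_vZ(\operatorname{Re}\beta_v)$ and $b=\sum_v|\beta_v|$.
- For a correlator (2.2), put $X_0=Z(\beta)$, with $b$ and $\beta$ as defined there.

In both cases $X_0$ is log-convex, and hence convex, in the real couplings.

Write $\partial_I=\partial/\partial J_I$. By Duhamel's formula, $\partial_{I_1}\cdots\partial_{I_\ell}e^{-zH}$ is $(-z)^\ell$ times an average in which $e^{-zH}$ is cut at $\ell$ independent uniform times and the $\Psi_{I_j}$ are inserted. Hölder's inequality for traces then gives, at all real $J$,

$$|\partial_{I_1}\cdots\partial_{I_\ell}X|\le b^\ell X_0 .\tag{4.1}$$

For sign couplings the $\chi_S$ form a complete basis. Call $S\subset\mathcal E$ an *even cover* if each fermion lies in an even number of its members. The change $\psi_i\to-\psi_i$ shows that $X$ is invariant under reversing all $J_I$ with $I\ni i$. Thus $\widehat X_S=\langle X\chi_S\rangle$ vanishes unless $S$ is an even cover.

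The fundamental theorem of calculus expresses $\widehat X_S$ as $a^{|S|}$ times the average of $\partial_SX=\prod_{I\in S}\partial_IX$, with the couplings in $S$ now uniform on $[-a,a]$. By convexity, replacing these uniform variables by $\pm a$ can only increase the average of $X_0$. Therefore

$$|\widehat X_S|\le(ab)^{|S|}\langle X_0\rangle .\tag{4.2}$$

We count even covers by the first moment method familiar from parity check codes [13]. Let $A_\ell$ be the number of even covers of size $\ell$. Let $P_\ell$ be the probability that $\ell$ independent uniform index sets cover each fermion evenly. Then $\mathbb E_{\mathcal E}A_\ell\le m^\ell P_\ell/\ell!$. By Markov's inequality, with probability at least $8/9$,

$$A_\ell\le(10m)^\ell P_\ell/\ell!\qquad\text{for all }\ell\ge1.\tag{4.3}$$

Deleting sets preserves this bound.

### 4.2 Single trace quantities

**Claim 4.1.** *Suppose that $|\partial_I^2\Phi|\le L^2$ and $|\partial_I^4\Phi|\le L^4$ for all $I$ and all real $J$. If $\nu$ is the expected number of deleted sets, then*
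$$\mathbb E_{\mathcal E}\left|\langle\Phi\rangle-\langle\Phi\rangle_{\rm SYK}\right|\le L^4ma^4+L^2\sqrt{ma^4}+L^2a^2\nu .$$

*Proof.* We use Lindeberg's replacement method [14]. Before deletion, and with $\mathcal E$ also averaged, the couplings are independent and their first three moments match the Gaussian ones. The two fourth moments are at most $m\epsilon a^4$ and $3m\epsilon a^4$. Replacing the couplings one at a time and using Taylor's theorem changes the average by at most $L^4ma^4/6$.

Adding or removing one set changes $\langle\Phi\rangle$ by at most $L^2a^2/2$, because the linear term averages to zero. The Efron–Stein inequality thus bounds the variance of $\langle\Phi\rangle$ over the undeleted hypergraph by $L^4ma^4/4$. The same observation bounds the effect of deletion. $\square$

By (4.1) and the quotient rule, the claim applies to $\log Z(\beta)$ for real $\beta$, and to $F/Z(\beta)$, with $L$ equal to an absolute constant times $b$.

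### 4.3 The double scaled limit

We now prove Theorem 4. Here $ma^4=e^{-N^{1/3}}$ and $\nu=0$, so its second assertion follows from Claim 4.1.

To estimate $P_\ell$, form a random set by including each fermion independently with probability $p/N$. This set has size $p$ with probability at least $1/(N+1)$, and it is then a uniform index set. The symmetric difference of $\ell$ uniform index sets therefore takes any prescribed value with probability at most

$$(N+1)^\ell\Big(\frac{1+e^{-2p\ell/N}}2\Big)^N .\tag{4.4}$$

At $\ell_0=\lceil (N/2p)\log N\rceil$ this is at most

$$P_*=e\,(N+1)^{\ell_0}2^{-N}=2^{-N}e^{O(\sqrt N\log^2N)}.$$

The expression (4.4) is log-convex in $\ell$ and equals one at $\ell=0$. Hence $P_\ell\le P_*^{\ell/\ell_0}$ for $\ell\le\ell_0$. For $\ell\ge\ell_0$, conditioning on all but $\ell_0$ of the sets gives $P_\ell\le P_*$.

Put $\ell_1=N^{2/3}/2$. For large $N$ we have $\ell_1\ge\ell_0$ and

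$$(10m)^{\ell_1}P_*=e^{(1/2-\log2)N+o(N)}<1.$$

For $1\le\ell\le\ell_1$ we have $P_\ell\le P_*^{\ell/\ell_1}$, so (4.3) forces $A_\ell=0$. Parseval's identity, (4.2) and $b^2\le\sqrt N$ now give

$$\frac{\operatorname{Var}F}{\langle Z(\beta)\rangle^2}\le P_*\sum_{\ell>\ell_1}\frac{(10b^2)^\ell}{\ell!}\le2^{1-\ell_1}P_*\le2^{-N}.$$

This proves Theorem 4.

## 5 Fixed $p$ at Every Temperature

### 5.1 The hypergraph and its short covers

Take $m=dN$ and $a^2=1/d$. Choosing $d_0$ large also forces $N$ to be large. Throughout this section $X$ is a product of partition functions with $b\le d^{1/(8p)}$, and

$$n=\lceil Nd^{-1/p}\rceil,\qquad \Lambda=N(n/N)^{3/2}.$$

In the allowed range of $d$ we have $n\le2Nd^{-1/p}$ and $\Lambda\ge\max(1,N/\sqrt d)$.

For $s\in\{\pm1\}^N$ define

$$K(s)=a^2\sum_{I\in\mathcal E}\prod_{i\in I}s_i,\qquad G(s)=\frac1N\sum_is_i .$$

Before deletion, the mean of $K(s)$ is $NG(s)^p+O(1)$, as one sees by comparing sampling with and without replacement. By Bernstein's inequality, a deviation larger than $2N/\sqrt d$ has probability at most $2e^{-3N/2}$. This permits a union bound over $s$.

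Chernoff's bound gives $\nu\le pNde^{-cd}$. So at most $N$ sets are deleted, with probability at least $0.99$. Altogether, with probability at least $3/4$, both (4.3) and

$$|K(s)-NG(s)^p|\le C(1+N/\sqrt d)\qquad\text{for all }s\tag{5.1}$$

hold. Fix such a hypergraph. The deletion rule and (5.1) at $s=(1,\dots,1)$ give admissibility and the stated bounds on $\eta$.

In an even cover of size $\ell$, the $p\ell$ indices can be arranged in equal pairs. Counting the pairings gives

$$P_\ell\le\frac{(p\ell N)^{p\ell/2}}{(p!/\epsilon)^\ell}\le(C\ell/N)^{p\ell/2}.$$

Hence $A_\ell\le[C_1d(\ell/N)^{p/2-1}]^\ell$ for some $C_1\ge1$. In particular, every nonempty even cover has size at least

$$g=N(C_1d)^{-2/(p-2)} .\tag{5.2}$$

For $\ell<n$ we have $C_1b^2(\ell/N)^{p/2-1}\le C_1b^2d^{-1/4}\le d^{-1/8}/2$. By (4.2),

$$\sum_{0<|S|<n}|\widehat X_S|^2\le d^{-g/8}\langle X_0\rangle^2 .\tag{5.3}$$

When $b$ is large, summing (4.2) over the longer covers gives an exponentially large bound. For those we use the anticommutation relations.

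### 5.2 A two-replica estimate

On the ordinary tensor product of two copies, the operators $s_j=\psi_j\otimes\overline{\psi_j}$ are commuting Hermitian involutions. We can therefore regard $G$ and $K$ as operators, and

$$K=a^2\sum_{I\in\mathcal E}\Psi_I\otimes\overline{\Psi_I}.$$

Let $\rho$ be a density matrix commuting with fermion parity. Write $\rho(O)$ for its expectation values and $\psi_U$ for the ordered product of the fermions in $U$. For real $t$,

$$\sum_Ut^{|U|}|\rho(\psi_U)|^2\le(1+t^2)^{N/2}.\tag{5.4}$$

This inequality appears in work of Leone and Bittel [15], and we recall its proof. Only sets $U$ of even size contribute, and for these $|\rho(\psi_U)|^2=i^{|U|}\rho(\psi_U)^2$. The sum is thus the expectation in $\rho\otimes\rho$ of $\prod_j(1+it\,\psi_j\otimes\psi_j)$. That operator has norm $(1+t^2)^{N/2}$.

Taking $t=\tanh u$ gives $(\rho\otimes\bar\rho)(e^{uNG})\le(\cosh2u)^{N/2}\le e^{Nu^2}$. So $G$ is sub-Gaussian in this state, and its $L^q$ norm is at most $C\sqrt{q/N}$ for $q\ge1$. By (5.1), $|K|\le N|G|^3+C\Lambda$. Consequently

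$$\big[(\rho\otimes\bar\rho)(|K|^{2q})\big]^{1/(2q)}\le C\Lambda\big(1+(q/n)^{3/2}\big).\tag{5.5}$$

**Claim 5.1.** *Let $\mathcal D$ be any fixed product of $r$ derivatives $\partial_I$. For $0\le\ell\le n$ and all real $J$,*
$$a^{2\ell}\sum_{I_1,\dots,I_\ell\in\mathcal E}|\partial_{I_1}\cdots\partial_{I_\ell}\mathcal DX|^2\le(C\Lambda)^\ell\,b^{2\ell+2r}X_0^2 .$$

*Proof.* The case $\ell=0$ is (4.1). Let $\ell\geq1$, and first take $X=Z(\beta)$.

Fix the times in Duhamel's formula. After relabelling the summed indices, the integrand is $\operatorname{tr}(Y_1\Psi_{I_1}\cdots Y_\ell\Psi_{I_\ell})$. The operators $Y_j$ commute with parity and contain the insertions from $\mathcal D$.

Let $t_1,\dots,t_\ell$ be the gaps between the $\ell$ summed insertions on a circle of length one, and put $q_j=1/t_j$. We use Schatten norms for the normalized trace. Hölder's inequality gives $\|Y_j\|_{q_j}\le Z(\operatorname{Re}\beta)^{t_j}$, and also

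$$a^{2\ell}\sum_{I_1,\dots,I_\ell}|\operatorname{tr}(Y_1\Psi_{I_1}\cdots Y_\ell\Psi_{I_\ell})|^2=\operatorname{tr}\prod_j\big[(Y_j\otimes\overline{Y_j})K\big]\le\prod_j\|R_jK\|_{q_j},$$

where $R_j=|Y_j|\otimes\overline{|Y_j|}$.

The Araki–Lieb–Thirring inequality [16] states that $\operatorname{tr}(R^{1/2}BR^{1/2})^q\le\operatorname{tr}R^qB^q$ for $R,B\ge0$ and $q\ge1$. Using it with $B=K^2$ gives

$$\|RK\|_q\le\|R^{1/2}\|_{2q}\|R^{1/2}K\|_{2q}\le\|R\|_q\left(\frac{\operatorname{tr}R^q|K|^{2q}}{\operatorname{tr}R^q}\right)^{1/(2q)}.$$

For $R=R_j$ and $q=q_j$, the last factor is bounded by (5.5), with $\rho\propto|Y_j|^{q_j}$. Also $\|R_j\|_{q_j}=\|Y_j\|_{q_j}^2$.

Thus $a^\ell$ times the Euclidean norm of the integrand, as a vector indexed by $I_1,\dots,I_\ell$, is at most

$$Z(\operatorname{Re}\beta)(C\Lambda)^{\ell/2}\prod_j\big(1+(\ell t_j)^{-3/4}\big).$$

Here we used $\ell\le n$. Since $1+x^{-3/4}\le2e^xx^{-3/4}$ and $\sum t_j=1$, the product is at most $(2e)^\ell\prod_j(\ell t_j)^{-3/4}$. The gaps are uniformly distributed on the simplex, so

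$$\mathbb E\prod_j(\ell t_j)^{-3/4}=\ell^{-3\ell/4}\,\frac{\Gamma(\ell)\Gamma(1/4)^\ell}{\Gamma(\ell/4)}\le C^\ell .$$

Minkowski's inequality over the times proves the claim for one trace.

For several traces, distribute the derivatives by Leibniz's rule. For each assignment the Euclidean norm factorizes over the traces. The triangle inequality then sums the factors $|\beta_v|$ to $b^{\ell+r}$. $\square$

### 5.3 The long covers

Let $\Delta_IX$ be half the difference between $X$ and its value with $J_I$ reversed. The product $\Delta_S=\prod_{I\in S}\Delta_I$ projects onto the $\chi_T$ with $T\supset S$. Hence

$$\sum_{|T|\ge n}|\widehat X_T|^2\le\sum_{|S|=n}\langle|\Delta_SX|^2\rangle .\tag{5.6}$$

In one variable, Taylor's theorem reads

$$\frac{f(x)-f(-x)}2=xf'(x)-x^2\int_0^12(1-u)f''((1-2u)x)\,du .$$

Apply this in each variable of $S$. We obtain $2^n$ terms, one for each splitting $S=S_1\sqcup S_2$. Each term is $\pm a^{|S_1|+2|S_2|}$ times an average of $\partial_{S_1}\partial_{S_2}^2X(J')$.

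The point $J'$ differs from $J$ only on $S_2$, by at most $2a$ in each coordinate. Its distribution does not depend on $S_1$. Since $|\partial_I\log X_0|\le b$ and $ab\le1$, we have $X_0(J')\le e^{2n}X_0(J)$.

Use Cauchy–Schwarz on the $2^n$ terms, and then sum over $S_1$ with Claim 5.1, keeping $S_2$ and $J'$ fixed. Since $|\mathcal E|a^4\le2N/d$, the result is

$$\sum_{|S|=n}|\Delta_SX|^2\le C^nX_0^2\sum_{\ell=0}^n\frac{(b^2\Lambda)^\ell}{\ell!}\frac{(b^4N/d)^{n-\ell}}{(n-\ell)!}\le\left[C\Big(b^2\sqrt{\frac nN}+\frac{b^4N}{nd}\Big)\right]^nX_0^2 .$$

The bracket is at most $Cd^{-1/(4p)}\le d^{-1/(5p)}$. Together with (5.3) and (5.6), this gives

$$\operatorname{Var}X\le d^{-g/8}\langle X_0\rangle^2+d^{-n/(5p)}\langle X_0^2\rangle .$$

Applying this first to $X_0$ itself shows that $\langle X_0^2\rangle\le4\langle X_0\rangle^2$. Finally $n\ge g\ge c$, so for large $d_0$ we get

$$\operatorname{Var}X\le d^{-g/(6p)}\langle X_0\rangle^2 .$$

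By (5.2), this proves Theorem 3.

### 5.4 Ensembles with the SYK free energy

We now prove Theorem 1.

*Part (a).* By Theorem 2 it suffices to show that $\eta\to0$. By Claim 3.2, the functions $N^{-1}\log\langle Z\rangle$ and $N^{-1}\log\langle Z\rangle_{\rm SYK}$ are holomorphic and uniformly bounded on a fixed disc. Their difference tends to zero on the real axis. By Vitali's theorem, so does its fourth derivative at zero.

The fourth derivative of $\log\langle Z\rangle$ at zero is

$$c_4=\langle\operatorname{tr}H^4\rangle-3\langle\operatorname{tr}H^2\rangle^2=\sum_I\big(\langle J_I^4\rangle-3\sigma_I^4\big)-2\sum_{|I\cap I'|\ \rm odd}\sigma_I^2\sigma_{I'}^2 .$$

The last sum is at most $\sum_{I\ne I'}|I\cap I'|\sigma_I^2\sigma_{I'}^2=\sum_iw_i^2-pN\eta$. Since $\langle J_I^4\rangle\ge\sigma_I^4$, homogeneity gives

$$c_4/N\ge(2p-2)\eta-2p^2-o(1).$$

Two uniform index sets have odd overlap with probability $p^2/N+O(N^{-2})$. The Gaussian model therefore has $c_4/N\to-2p^2$. This forces $\eta\to0$.

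*Part (b).* We may assume $f\ge1$. Take $d=\min\{\log N,(cN/f(N))^{(p-2)/2}\}$, with $c$ from Theorem 3. Then $d\to\infty$, and Theorem 3 gives the required bound on $W$, as well as $W\to0$. It remains to choose the hypergraphs so that the sequence is SYK-like.

Binomial variance and the deletion estimate give $\mathbb E_{\mathcal E}N^{-1}\sum_i|w_i-p|\le\sqrt{p/d}+p^2e^{-cd}$. Since the $w_i$ are bounded, homogeneity holds in probability.

By Claim 4.1, $N^{-1}(\langle\log Z\rangle-\langle\log Z\rangle_{\rm SYK})\to0$ in probability for each real $\beta$. Both quenched averages are convex in $\beta$. They lie between $0$ and $N\beta^2$, because $0\le\partial_I^2\log Z\le\beta^2$. The convergence is therefore locally uniform in $\beta$, in probability. We can thus pick one sequence of hypergraphs that has all these properties and satisfies Theorem 3.

Lastly we compare quenched and annealed averages. For real $\beta$ we have $Z\ge1$. If $W<1/4$, the inequalities of Chebyshev and Jensen give

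$$(1-4W)(\log\langle Z\rangle-\log2)\le\langle\log Z\rangle\le\log\langle Z\rangle .$$

So the two differ by $o(N)$ whenever $W\to0$, which covers our examples. For the Gaussian model this fact is known [10]. It also follows from (5.4) at $t=N^{-1/2}$, which gives $\sum_I\rho(\Psi_I)^2\le CN^{p/2}$. The Gaussian Poincaré inequality then yields $\operatorname{Var}Z\le C\beta^2N^{1-p/2}\langle Z^2\rangle$, so $W\to0$ there too. This completes the proof.

## 6 Discussion

Every $O(N)$ invariant polynomial in the couplings is unchanged by $\psi_i\to-\psi_i$. In our fixed $p$ examples, all such fluctuation parameters of degree less than $g$ are therefore constant. The ensemble nevertheless contains at least $2^{|\mathcal E|-N}$ sign patterns that these changes do not relate. When $p\ge6$ we can take $d=N^\gamma$ with $1<\gamma<p/2-1$. Claim 4.1 then shows that each normalized correlator with bounded $b$ also approaches its SYK value, in probability over $\mathcal E$, while $W$ vanishes to all orders in $1/N$.

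The power law correlations that motivate the light fields of [4] are thus not implied by the large $N$ solution. Theorem 4 goes further: double scaled SYK matter is compatible with early time fluctuations no larger than the random matrix scale. At fixed $p$, by contrast, every SYK-like ensemble of independent couplings fluctuates more at high temperature than any contribution of order $e^{-cN}$ can explain.

Several questions remain open. Theorem 1 is sharp, but the exponents in Theorems 2 and 3, namely $1/(p-1)$ and $2/(p-2)$, do not match. The hypergraph Moore bound [17] shows that the length (5.2) of the shortest even cover is optimal up to powers of $\log N$. We therefore expect $2/(p-2)$ to be the correct exponent. Proving this by our method would require extending Claim 3.1 beyond pairs of matchings.

Our lower bound is also restricted to high temperature, and it concerns the maximum over an interval rather than each temperature. Our upper bounds cover the stated early times and say nothing about the ramp or the plateau.

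## Appendix A. The high temperature expansion

We prove Claim 3.2 by a standard polymer argument [18]. For zero-free regions of the Gaussian SYK partition function, see [19].

For a collection $F$ of index sets, let $z_F$ be the part of the power series of $Z$ in which exactly the couplings of $F$ occur. Connect two sets when they intersect. Even operators on disjoint fermions commute and their trace factorizes, so $z_F$ factorizes over the components of $F$.

The coefficient of $\prod J_I^{n_I}$ in $Z$ is bounded by $\prod|\beta|^{n_I}/n_I!$. Since the couplings have mean zero, (2.1) gives, for $S\subset F$ and $|\beta|\le\beta_0<1$,

$$|\langle\chi_Sz_F\rangle|\le\kappa^{|S|}\sigma_S\prod_{I\in F\setminus S}\kappa\beta_0^2\sigma_I^2 .\tag{A.1}$$

Put $y_I=2^p\kappa\beta_0^2\sigma_I^2$. Choose $\beta_0$ so that $\sum_{I\ni i}y_I\le(2/3)^p\log(3/2)$ for every $i$.

Say that $F$ is *attached* to a set $U$ of fermions if each of its components meets $U$. The empty collection is allowed. We claim that

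$$\sum_{F\text{ attached to }U}\ \prod_{I\in F}y_I\le(3/2)^{|U|}.\tag{A.2}$$

Use induction on the largest allowed $|F|$. Let $F_0$ consist of the members of $F$ that meet $U$. The rest of $F$ is attached to $\bigcup F_0$, which has at most $p|F_0|$ elements. The sum is therefore at most $\prod_{I\cap U\ne\emptyset}(1+(3/2)^py_I)\le(3/2)^{|U|}$.

Let $\Xi(U)$ be the averaged partition function with only the couplings inside $U$. For $i\in U$,

$$\Xi(U)=\Xi(U\setminus\{i\})+\sum_{\substack{F\text{ connected}\\ i\in\bigcup F\subset U}}\langle z_F\rangle\,\Xi\big(U\setminus\textstyle\bigcup F\big).$$

We show by induction on $|U|$ that

$$\left|\frac{\Xi(U)}{\Xi(U\setminus\{i\})}-1\right|\le\frac12 .\tag{A.3}$$

The induction hypothesis gives $|\Xi(U\setminus\bigcup F)|\le2^{p|F|}|\Xi(U\setminus\{i\})|$. Then (A.1), together with (A.2) for the set $\{i\}$, bounds the left side of (A.3) by $3/2-1$.

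Thus $\langle Z\rangle$ is a product of $N$ ratios, each within $1/2$ of one. This proves the first two assertions of the claim.

For the last assertion, expand $\widehat Z_S=\sum_{F\supset S}\langle\chi_Sz_F\rangle$. The components of $F$ that meet $\bigcup S$ form a collection $S\sqcup F'$, where $F'$ is attached to $\bigcup S$. Summing over the other components gives a factor $\Xi$, whose modulus is at most $2^{p|S|+p|F'|}|\langle Z\rangle|$ by (A.3). Using (A.1) and (A.2), we conclude that

$$|\widehat Z_S|\le(2^p\kappa)^{|S|}\sigma_S\,(3/2)^{p|S|}\,|\langle Z\rangle|=(3^p\kappa)^{|S|}\sigma_S\,|\langle Z\rangle| .\qquad\square$$
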